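\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage[margin=1.4in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{coro}[prop]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\title{An Obtuse-Angle Proof of the Causal Stacking Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal stacking combines several models of individualized treatment effects by least squares on held-out experimental data. The main theorem of Han and Wu states that the combination is nearly as accurate as the best single model. We give a shorter proof that never estimates a risk. A least squares fit makes an obtuse angle in the sample, and one application of Hoeffding's inequality carries this angle to the population. The proof covers Bernoulli and completely randomized designs together, and yields a stronger inequality. The original argument tacitly assumes that the pseudo-outcomes obey the same bound as the outcomes. We show that the printed theorem can fail without this assumption. A supplementary calculation repairs it by one factor, which equals one in a balanced experiment.
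\end{abstract}

\section{Introduction}

An analyst who has fitted $K$ models of the conditional average treatment effect (CATE) can keep one of them or average them. \citet{hanwu} recommend averaging, with weights learned from $m$ held-out units. Their Proposition 1 assumes:
\begin{itemize}
\item[(A)] The potential outcomes, the candidate models $\hat\tau_k$ and the outcome regressions $\hat\mu_0,\hat\mu_1$ are at most $L$ in absolute value.
\end{itemize}
It asserts that, with probability at least $1-\delta$, the stacked model $\hat\tau_s$ satisfies
\begin{align}\label{hw}
\|\hat\tau_s-\tau\|^2\le\min_k\|\hat\tau_k-\tau\|^2+12L^2\sqrt{\frac{\log([K+1]^2/\delta)}{m}}.
\end{align}

Their proof approximates the whole loss function uniformly and then compares two minimizers. We instead start from the first-order condition for $\hat\tau_s$. It is bilinear in the weights, and its population version is already an oracle inequality. The resulting proof, in Appendix \ref{main_proof}, has three displayed formulas.

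The statement itself needs a correction. Stacking regresses on inverse-probability-weighted pseudo-outcomes, and the original proof takes these to be bounded by $L$ when it bounds the entries of a Gram matrix by $L^2$. This does not follow from (A). In fact, under (A) alone, (\ref{hw}) is false at treatment probability $0.1$. Our short proof gives (\ref{hw}), including its constant, whenever the tacit bound holds. Under (A) alone it gives the same rate, with a constant that depends on the treatment probability, and it gives the asymptotic corollary of Han and Wu in full. A separate refinement shows that (\ref{hw}) holds under (A) alone once the remainder is multiplied by the square root of the allocation ratio.

\section{Formal Problem Statement}

\subsection{The randomized experiment}

The triples $(X_i,Y_{1i},Y_{0i})$, $i\le n$, of features and potential outcomes are i.i.d. The assignments $Z_i\in\{0,1\}$ are independent of these triples. They are either i.i.d.\ Bernoulli$(p)$ or uniform subject to $\sum_i Z_i=pn$ (complete randomization). We observe $X_i$, $Z_i$ and $Y_i=Y_{Z_i i}$. Throughout, $p,\delta\in(0,1)$ and $q=1-p$.

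The sample is divided into a training set and an averaging set, whose $m=\alpha n$ units we label $1,\dots,m$. In the Bernoulli design the split is independent of the data. Under complete randomization it may depend on the data only through the assignments, and it puts exactly $pm$ treated units in the averaging set.

\subsection{The estimation problem}

The target is $\tau(x)=\E[Y_{1i}-Y_{0i}\mid X_i=x]$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal L^2(\P_X)$. The training set supplies candidates $\hat\tau_1,\dots,\hat\tau_K$ and regressions $\hat\mu_0,\hat\mu_1$, none of which needs to be accurate. Let $\mathcal C$ be the convex hull of the candidates.

\subsection{Causal stacking}

Each unit in the averaging set receives the pseudo-outcome
\[
\Gamma_i=\hat\mu_1(X_i)-\hat\mu_0(X_i)+\frac{Z_i[Y_i-\hat\mu_1(X_i)]}{p}-\frac{(1-Z_i)[Y_i-\hat\mu_0(X_i)]}{q},
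\]
which Han and Wu denote by $\hat\tau_i$. With $h=q\hat\mu_1+p\hat\mu_0$, this reads
\begin{align}\label{pseudo}
\Gamma_i=\frac{Z_i}{p}\,[Y_{1i}-h(X_i)]-\frac{1-Z_i}{q}\,[Y_{0i}-h(X_i)].
\end{align}
The stacked model $\hat\tau_s=\sum_k\hat w_k\hat\tau_k$, where $\hat w_k\ge0$ and $\sum_k\hat w_k=1$, is any minimizer of $\sum_{i\le m}(\Gamma_i-f(X_i))^2$ over $f\in\mathcal C$. We write $\langle a,b\rangle_m=m^{-1}\sum_{i\le m}a_ib_i$, identifying a function with its values at $X_1,\dots,X_m$.

\section{Our Approach}

Fix a competitor $g\in\mathcal C$. In the sample, $\hat\tau_s$ is the projection of $\Gamma$ onto a convex set. The triangle with corners $\Gamma,\hat\tau_s,g$ therefore has a right or obtuse angle at $\hat\tau_s$. If the same were true of the population triangle $\tau,\hat\tau_s,g$, its longest side would join $\tau$ to $g$, and stacking would be at least as accurate as $g$.

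It is thus enough to compare one sample inner product with one population inner product. Their difference is a weighted average of $K^2$ centered sample means that do not involve $\hat w$. However the weights depend on the data, this average cannot exceed the largest of those means.

\section{Related Work}

The rate $\sqrt{\log K/m}$ for convex aggregation goes back to \citet{jn}. The proof of \citet{hanwu}, which is the simplest earlier one we know for this problem, follows \citet{gr}. It writes the loss through an augmented Gram matrix and bounds the entries from both sides. It then obtains uniform convergence by an $\ell_1$--$\ell_\infty$ inequality, compares the empirical and population minimizers, and converts loss to CATE error by a bias--variance decomposition. We keep two of its ingredients: the unbiasedness of the pseudo-outcomes \citep{am}, and Hoeffding's inequality with a union bound over pairs. The remaining steps are replaced by the first-order condition and the law of cosines.

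The obtuse-angle property is classical. The closest use of it that we know is by \citet{chatterjee}, for the Lasso in a correctly specified linear model. He uses the angle to bound the in-sample error, and reaches the population error by a second concentration argument for the Gram matrix. First-order conditions are also a standard source of sharp oracle inequalities in fixed design; see \citet{blt}. Our simplification is to transfer the angle itself to the population, which takes one concentration step and needs no correctly specified model.

Stronger results are available with heavier tools. \citet{lecue} obtains the optimal convex aggregation rate in bounded regression, with unspecified constants, from Talagrand's inequality and Maurey's empirical method. \citet{ls} extend the rate of Han and Wu to observational data, and obtain a faster rate for a different estimator. Their theorem on convex stacking explicitly assumes a bound on the pseudo-outcomes.

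\section{Theoretical Analysis}

Our main statement keeps the bound on the candidates separate from the bound on the pseudo-outcomes.

\begin{prop}\label{main}
\textbf{(Oracle inequality)}\\
Suppose $|\hat\tau_k|\le L$ and $|\Gamma_i|\le B$ for all $k$ and $i$. Let $g\in\mathcal C$ be fixed given the training set. Under either design, with probability at least $1-\delta$,
\[
\|\hat\tau_s-\tau\|^2+\|\hat\tau_s-g\|^2\le\|g-\tau\|^2+4\sqrt2\,L(L+B)\sqrt{\frac{\log(K^2/\delta)}{m}}.
\]
Under (A), one may take $B=2L/\min(p,q)$.
\end{prop}

\begin{coro}\label{asymp}
\textbf{(Comparison with model selection)}\\
Assume (A), with $L,p,\alpha$ fixed and $\log K_n=o(n)$. For any rule that selects a candidate $\hat\tau_{k^*}$,
\[
\max\{0,\ \|\hat\tau_s-\tau\|^2-\|\hat\tau_{k^*}-\tau\|^2\}\xrightarrow{p}0.
\]
\end{coro}

All proofs are in the appendix. Three comparisons with the original result are useful.
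\begin{itemize}
\item \textbf{The original bound.} Take $B=L$, as the original proof does, and let $g$ be the best candidate. Since $8\sqrt2<12$, we obtain (\ref{hw}).

\item \textbf{Large pseudo-outcomes.} Our argument never squares $\Gamma_i$, so its constant is linear in $B$. For $B\ge L$ the Gram matrix argument gives $8\sqrt2B^2$, which is never smaller. Under (A) with $p=1/2$, the two constants are about $28L^2$ and $181L^2$.

\item \textbf{The extra term.} Up to the remainder, stacking improves on $g$ by at least its squared distance from $g$. Also, $g$ may be the best convex combination.
\end{itemize}

The next two results concern the constant $12$ when only (A) is assumed. Neither is used in proving the results above.

\begin{prop}\label{counter}
\textbf{(The constant must depend on $p$)}\\
Fix $p$ and consider the Bernoulli design. If (A) implies (\ref{hw}) for all $m$ and $\delta$ with $C$ in place of $12$, then $C\ge4/\sqrt{\log(1/q)}$. In particular, $C=12$ fails for every $p\le0.1$.
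\end{prop}

\begin{prop}\label{sharp}
\textbf{(Correction by the allocation ratio)}\\
Assume (A), let $g$ be as in Proposition \ref{main}, and put $\kappa=\max(p/q,q/p)$. Under either design, with probability at least $1-\delta$,
\[
\|\hat\tau_s-\tau\|^2\le\|g-\tau\|^2+12L^2\sqrt{\frac{\kappa\log(K^2/\delta)}{m}}.
\]
\end{prop}

Thus (\ref{hw}) is true as printed in balanced experiments. By Proposition \ref{counter}, the order $\sqrt\kappa$ cannot be improved in the Bernoulli design as $p\to0$. The proof of Proposition \ref{sharp} is the same angle argument with a variance calculation added. That calculation is longer, and we do not offer it as a simplification. Its purpose is to secure a constant that the original argument does not reach.

\section{Discussion}

The guarantee for causal stacking needs only three facts: the fit is a projection, the pseudo-outcomes are unbiased, and an average is at most a maximum. In applying it to an unbalanced experiment, an analyst should treat $m/\kappa$, which is within a factor of two of $m\min(p,q)$, as the sample size. We have not determined the exact set of $p$ for which (\ref{hw}) holds under (A) with no correction.

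\appendix

\section{Proofs of the Main Results}

\subsection{Proof of Proposition \ref{main}}\label{main_proof}

We use the inequality of \citet{hoeffding}: an average of $m$ independent variables in $[-c,c]$ falls more than $c\sqrt{2u}$ below its expectation with probability at most $e^{-mu}$.

\begin{proof}
Condition on the split and the training set, and under complete randomization also on the assignments. The averaging units are then independent, and their expected treated fraction is $p$. Hence (\ref{pseudo}) gives $\E\langle\Gamma,f\rangle_m=\langle\tau,f\rangle$ for every fixed bounded $f$, and
\[
\Delta_{jk}=\langle\hat\tau_j-\tau,\ \hat\tau_k-g\rangle-\langle\hat\tau_j-\Gamma,\ \hat\tau_k-g\rangle_m
\]
has mean zero. The terms of the sample average are bounded by $c=2L(L+B)$. By Hoeffding's inequality and a union bound, $\max_{j,k}\Delta_{jk}\le c\sqrt{2\log(K^2/\delta)/m}$ with probability at least $1-\delta$.

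Moving from $\hat\tau_s$ toward $g$ cannot lower the sum of squares. Differentiating along this segment gives
\begin{align}\label{angle}
\langle\hat\tau_s-\Gamma,\ \hat\tau_s-g\rangle_m\le0.
\end{align}
By the law of cosines, followed by (\ref{angle}) and bilinearity,
\begin{align*}
\|\hat\tau_s-\tau\|^2+\|\hat\tau_s-g\|^2-\|g-\tau\|^2
&=2\langle\hat\tau_s-\tau,\ \hat\tau_s-g\rangle\\
&\le2\sum_{j,k}\hat w_j\hat w_k\Delta_{jk}\le2\max_{j,k}\Delta_{jk}.
\end{align*}
This is the claimed bound. Under (A) we have $|h|\le L$, so (\ref{pseudo}) gives the stated value of $B$.
\end{proof}

\subsection{Proof of Corollary \ref{asymp}}

\begin{proof}
Apply Proposition \ref{main} with $\delta=1/n$ and with $g$ the best candidate. The remainder tends to zero, and $\|g-\tau\|\le\|\hat\tau_{k^*}-\tau\|$.
\end{proof}

\section{Proofs of the Supplementary Results}

\subsection{Proof of Proposition \ref{counter}}

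\begin{proof}
Take $L=1$, $Y_{1i}=1$, $Y_{0i}=0$ and $\hat\mu_0=\hat\mu_1\equiv-1$, with two candidates $\hat\tau_1\equiv1$ and $\hat\tau_2\equiv-1$. The first candidate equals $\tau$. With probability $q^m$ no averaging unit is treated. In that case every $\Gamma_i$ equals $-1/q<-1$, so $\hat\tau_s\equiv-1$ and $\|\hat\tau_s-\tau\|^2=4$. Choosing $\delta=q^m/2$ forces
\[
4\le C\sqrt{\log(1/q)+(\log18)/m}.
\]
Let $m\to\infty$. The last assertion follows from $\log(10/9)<1/9$.
\end{proof}

The failure also occurs at ordinary confidence levels. For $m=1000$, $p=0.001$ and $\delta=0.05$, the right side of (\ref{hw}) is below $1$ in this example, while the left side equals $4$ with probability above $0.36$.

\subsection{Proof of Proposition \ref{sharp}}

We use Bernstein's inequality \citep[Theorem 2.10]{blm} in the following form. Let $\xi_1,\dots,\xi_m$ be independent and bounded above by $b>0$, with $\sum_i\E\xi_i=0$ and $\sum_i\E\xi_i^2\le m\sigma^2$. Then their average exceeds $\sqrt{2\sigma^2u}+bu/3$ with probability at most $e^{-mu}$.

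\begin{proof}
Rescale so that $L=1$. By exchanging the arms and negating the candidates if necessary, assume $p\le q$, so that $\kappa=q/p$. Condition as in Appendix \ref{main_proof}. Let $(X,Y_1,Y_0,\Gamma)$ describe a new unit with an independent Bernoulli$(p)$ assignment. Under either design, the average of the laws of the $m$ units is the law of this unit. We omit the argument $X$ from functions, and put
\[
u=\frac{\log(K^2/\delta)}{m},\qquad r=\|\hat\tau_s-\tau\|^2-\|g-\tau\|^2,\qquad d=\|\hat\tau_s-g\|^2.
\]

\emph{Step 1: the variance of $\Gamma$.} For $y_1,y_0,h\in[-1,1]$,
\[
\frac{(y_1-h)^2}{p}+\frac{(y_0-h)^2}{q}+\frac{2|y_1-y_0|}{q}\le\frac4p+\frac4q=\frac4{pq}.
\]
Indeed, by convexity it suffices to check the vertices of the cube. There either $y_1=y_0$, or one square vanishes and the other contributes at most $4/p$. Hence, with $t=|\tau|\in[0,2]$,
\[
\Var(\Gamma\mid X)\le\frac4{pq}-\frac{2t}{q}-t^2\le\kappa(16-4t-t^2).
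\]
In the second inequality, the right side minus the left is concave in $t$, equals $4(4q^2-1)/(pq)\ge0$ at $t=0$, and vanishes at $t=2$. It follows that $\tilde\Gamma=\tau+(\Gamma-\tau)/\sqrt\kappa$ satisfies $\E[\tilde\Gamma\mid X]=\tau$ and $\E[\tilde\Gamma^2\mid X]\le16-4|\tau|$.

\emph{Step 2: one pair of candidates.} Define
\[
V_{jk}=(\hat\tau_j-\Gamma)(\hat\tau_k-g)+(\hat\tau_k-\Gamma)(\hat\tau_j-g),
\]
and define $\tilde V_{jk}$ in the same way from $\tilde\Gamma$. The two have the same conditional mean given $X$, so the law of total variance gives $\Var V_{jk}\le\kappa\Var\tilde V_{jk}$. We claim that
\begin{align}\label{pair}
V_{jk}\ge4-\frac8p,\qquad
\E[\tilde V_{jk}^2+8\tilde V_{jk}\mid X]\le72+58(\hat\tau_j-g)(\hat\tau_k-g).
\end{align}
Fix $X$ and regard the values $\hat\tau_j,\hat\tau_k$ as two free variables in $[-1,1]$. By convexity in each variable separately, it suffices to check the values $\pm1$. Up to changing the signs of $\hat\tau_j,\hat\tau_k,g,\Gamma,\tau$ together, there are two cases. Recall that $|\Gamma|\le2/p$.
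\begin{itemize}
\item If $\hat\tau_j=\hat\tau_k=-1$, put $a=1+g\in[0,2]$. Then $V_{jk}=2a(1+\Gamma)\ge4-8/p$. The conditional expectation in (\ref{pair}) is at most
\begin{align*}
4a^2(17-2\tau)+16a(1+\tau)&=68a^2+16a+8a(2-a)\tau\\
&\le52a^2+48a=72+58a^2-6(2-a)(6-a),
\end{align*}
which is at most $72+58a^2$.
\item If $\hat\tau_j=-\hat\tau_k$, then $V_{jk}=2g\Gamma-2\ge-4/p-2\ge4-8/p$. The conditional expectation is at most $64g^2+8g\tau-12\le64g^2+4\le72+58(g^2-1)$.
\end{itemize}

\emph{Step 3: averaging over pairs.} The law of cosines gives $\sum_{j,k}\hat w_j\hat w_k\E V_{jk}=r+d$. By (\ref{pair}) and Jensen's inequality,
\[
\sum_{j,k}\hat w_j\hat w_k\Var V_{jk}\le\kappa v,\qquad\text{where } v=72+58d-8(r+d)-(r+d)^2.
\]
Since $\E V_{jk}\le12$, we also have $\E V_{jk}-V_{jk}\le8+8/p\le24\kappa$. For each pair, apply Bernstein's inequality to the values of $\E V_{jk}-V_{jk}$ at the $m$ units. All $K^2$ bounds hold with probability at least $1-\delta$. Average them with weights $\hat w_j\hat w_k$. By (\ref{angle}) and the concavity of the square root,
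\[
r+d\le\sqrt{2\kappa vu}+8\kappa u.
\]
Suppose that on this event $r>12\sqrt{\kappa u}$. Then $1+d/r-r/18<\sqrt{v/72}$, and the left side is positive because $r\le9$. Squaring and simplifying gives
\begin{align*}
58d&>\frac{72d^2}{r^2}+\frac{144d}{r}+\frac{2r^2}{9}+(r+d)^2\\
&=\Big(\frac{72d^2}{r^2}+\frac{7r^2}{9}\Big)+d\Big(\frac{144}{r}+\frac{10r}{3}\Big)+\Big(d-\frac{2r}{3}\Big)^2
\ \ge\ 2d\big(\sqrt{56}+\sqrt{480}\big),
\end{align*}
where the last step is the inequality of arithmetic and geometric means. This is impossible, since $d\ge0$ and $\sqrt{56}+\sqrt{480}>7.4+21.9>29$. Therefore $r\le12\sqrt{\kappa u}$.
\end{proof}

\end{document}
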